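# On the optimal sample size for model selection by Fourier methods

Claude

*Autonomous unpublished manuscript*

**Abstract** Two possibly misspecified models are compared through a weighted distance between characteristic functions (CFs). Jiménez-Gamero et al. (Ann Inst Stat Math 68:105–133, 2016) calibrated this comparison by pointwise limit laws. A selection rule is given here whose error probability is at most $\alpha$ for every sample size, population and pair of models. Let $\kappa$ be the Kullback–Leibler divergence from the population to the null hypothesis. Under a geometric condition, the rule finds the closer model with $(1+o(1))\log(1/\alpha)/\kappa$ observations as $\alpha\to0$, and no rule of the same level does better to first order. The condition holds for separate compact models. It also holds for compact nested or overlapping models with one-to-one parametrizations of full rank, of class $C^2$ in the nested case and analytic in the overlapping case. The optimality is uniform over weakly compact sets of populations with full support, provided that $\kappa$ is positive and bounded above. Best fits need not be unique or interior. For arbitrary models, a weaker optimality property is proved for the associated confidence interval.

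**Keywords** Empirical characteristic function · Model selection · Misspecified models · Empirical likelihood · Optimal tests

## 1 Introduction

This paper asks how many observations are needed to decide which of two models, $\mathcal F$ or $\mathcal G$, is closer to an unknown population. As in Vuong (1989), neither model has to be correct, and they may be separate, overlapping or nested. Distributions on $\mathbb R^d$ are compared through their characteristic functions (CFs) by means of
$$D^2(c_1,c_2)=\int|c_1(t)-c_2(t)|^2w(t)\,\mathrm dt,\tag{1}$$
where $w$ is a positive symmetric probability density.

This approach is due to Jiménez-Gamero, Batsidis and Alba-Fernández (2016), hereafter JBA. Their statistic $T$ is the difference between the squared distances from the empirical CF to the two models. Their main result, Theorem 4, assumes smooth parametrizations and unique best fits. It states that $T$ is asymptotically normal if the two fits differ, and that otherwise $nT$ converges to a combination of Chi-square variables with estimable weights. These limits refer to a fixed population. They do not bound the error probability uniformly, and they leave open whether the tests use the data efficiently.

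Later work has concentrated on the calibration. For the likelihood criterion, Shi (2015), Schennach and Wilhelm (2017) and Liao and Shi (2020) control the asymptotic size uniformly under regularity conditions. Brück et al. (2023) obtain asymptotically standard normal statistics for maximum mean discrepancies, which include (1).

On the side of efficiency, it has been known since Hoeffding (1965) that the benchmark at small levels is the Kullback–Leibler divergence $\kappa$ from the population to the null hypothesis. Ram and Ramdas (2026) and Degenne and Serré (2026) attain it for very general null hypotheses at a fixed alternative. For bounded scalar means there are sharp results in Deep et al. (2025) and Ming et al. (2026). The threshold of Shekhar and Agrawal (2026) for vector means contains the dimension times $\log n$, so it cannot be used for a CF. Van Parys et al. (2021) and Liu et al. (2023) construct optimal or nearly optimal confidence bounds at exponentially small levels. Ganguly and Sutter (2023) treat moderate deviations, among intervals based on a given estimator.

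We construct a rule that has level $\alpha$ in finite samples for all populations and models. Our main result, Theorem 2, shows that it attains the smallest possible sample size, $\log(1/\alpha)/\kappa$ to first order as $\alpha\to0$. This part requires a geometric condition on the models, populations in a weakly compact set of laws with full support, and $\log(1/\alpha)=O(n)$. The population may approach the null hypothesis at any speed, including at points where the two models meet or where a best fit is not unique. To our knowledge, no such result is available for a Vuong-type problem. The tests of JBA do not have this property: in a normal example they need at least 1.86 times as many observations in the limit.

Section 2 builds a confidence region for the CF. Section 3 gives the rule and its optimality, and checks the geometric condition for separate, overlapping and nested models. Section 4 recovers the constants in Theorem 4 of JBA and treats fixed levels. Section 5 gives a sequential version, Sect. 6 contains examples and Sect. 7 concludes. Proofs are collected in Sect. 8.

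We use the following notation. $H$ is the real Hilbert space of complex functions $a\in L^2(w)$ with $a(-t)=\overline{a(t)}$, so that $D(c_1,c_2)=\|c_1-c_2\|$. Distances to sets are also denoted by $D$, and $D_H$ is the Hausdorff distance. The unit vector $t\mapsto e^{\mathrm it'x}$ is denoted by $\varphi(x)$, and $h_a(x)=\langle a,\varphi(x)\rangle$. For a measure $Q$, we write $Qh=\int h\,\mathrm dQ$, and $zQ$ is the measure with density $z$ relative to $Q$. The CF of a law $Q$ is $c_Q=Q\varphi$. The divergence is $K(P,Q)=P\log(\mathrm dP/\mathrm dQ)$, taken to be infinite unless $P\ll Q$. The data $X_1,X_2,\ldots$ are independent with law $P$ and CF $c$. The first $n$ of them have empirical law $\hat P_n$ and empirical CF $c_n$.

## 2 An empirical likelihood region for the CF

For $\ell\ge1$ put
$$r=\ell/n,\qquad \zeta=\ell^{-1/4},\qquad \Delta=\zeta\sqrt r=\frac1{\zeta\sqrt n}.$$
Define the convex sets
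$$B_P(r)=\{c_Q:K(P,Q)\le r\},\qquad R_n(\ell)=\{m\in H:D(m,B_{\hat P_n}(r))\le13\Delta\}.$$
The set $B_{\hat P_n}(r)$ consists of the functions
$$p_0c_{Q_0}+\sum_{j=1}^np_j\varphi(X_j),\qquad -\sum_{j=1}^n\log(np_j)\le\ell,\tag{2}$$
where $(p_0,\ldots,p_n)$ is a probability vector and $Q_0$ is any law. It is the empirical likelihood region of Owen (1988), with mass allowed outside the sample.

The idea of enlarging a divergence ball in a weak metric goes back to Zeitouni and Gutman (1991); see also Liu et al. (2023). We need a version in which the enlargement is negligible with respect to $\sqrt r$ whenever $\ell$ is large.

**Theorem 1** *For every population $P$ and every $\ell\ge1$ the following hold.*

(a) *For each integer $N\ge1$, with probability at least $1-e^{-\ell}$, $c\in R_n(\ell)$ for all integers $n\in[N/2,N]$.*

(b) *For each $n$, $E\,D_H(R_n(\ell),B_P(r))\le53\Delta$.*

## 3 Model selection

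### 3.1 The selection rule and main results

A model is a nonempty set of CFs. It is called compact if it is compact in $H$, which is the case when its laws form a weakly compact set. For $m\in H$ let
$$\mu(m)=D^2(m,\mathcal F)-D^2(m,\mathcal G)=\inf_{f\in\mathcal F}\sup_{g\in\mathcal G}\{2\langle m,g-f\rangle+\|f\|^2-\|g\|^2\}.\tag{3}$$
This function is 4-Lipschitz. The parameter of interest is $\mu(c)$, and the statistic of JBA is $T=\mu(c_n)$.

A rule, possibly randomized, selects $\mathcal F$, selects $\mathcal G$, or selects neither. It has *level* $\alpha$ if, for every population, the probability that it selects a model that is not strictly closer than the other is at most $\alpha$.

Let $\alpha\le1/e$ and $\ell=\log(1/\alpha)$, and consider the interval $J_n=\mu(R_n(\ell))$. The proposed rule is
$$\text{select }\mathcal F\text{ if }J_n\subset(-\infty,0),\qquad\text{select }\mathcal G\text{ if }J_n\subset(0,\infty).\tag{4}$$
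We study the selection of $\mathcal F$; the results for $\mathcal G$ follow by exchanging the models. The relevant null set and the divergence from it are
$$\mathcal N=\{m\in H:\mu(m)\ge0\},\qquad\kappa(P)=\inf\{K(P,Q):c_Q\in\mathcal N\}.$$
The following condition does not involve the population.

**Assumption 1** $\mathcal G$ is compact. There are a constant $A>0$ and a compact set $\mathcal C\subset H$ such that, for each $g\in\mathcal G$, some linear subspace $E_g$ has all its unit vectors in $\mathcal C$ and satisfies
$$D(f-g,E_g)\le A\|f-g\|^2\quad\text{for all }f\in\mathcal F.$$

**Theorem 2** (a) *For arbitrary models and every $n$, the interval $J_n$ contains $\mu(c)$ with probability at least $1-\alpha$, and rule (4) has level $\alpha$.*

*Suppose further that Assumption 1 holds. Let $\mathcal P$ be a weakly compact set of laws with support $\mathbb R^d$, and let $r_0>0$. There is a constant $C$, depending only on $w$, the models, $\mathcal P$ and $r_0$, such that the following hold for all $P\in\mathcal P$, $0<\varepsilon<1$ and $1\le\ell\le r_0n$.*

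(b) *If $n\kappa(P)\ge(1+\varepsilon)\ell$, then rule (4) selects $\mathcal F$ with probability at least $1-C\varepsilon^{-1}\ell^{-1/4}$.*

(c) *If $n\kappa(P)\le(1-\varepsilon)\ell$, then every rule of level $\alpha$ selects $\mathcal F$ with probability at most $C\varepsilon^{-1}\ell^{-1/4}$.*

Theorem 1 alone does not give (b). It shows that the rule succeeds when $B_P(r)$ is not too near $\mathcal N$ in the distance $D$. But a set that is very near in this distance can be far away in divergence. The next lemma excludes this for $\mathcal N$.

**Lemma 1** *Under Assumption 1, with $\mathcal P$ and $r_0$ as above, there is a constant $L$ with the following property. Let $P\in\mathcal P$, $K(P,Q)\le r_0$, $m\in\mathcal N$ and $\eta=\|c_Q-m\|\le1/(2L)$. Then there is a law $Q'=(1+v)Q$ such that*
$$\sup|v|\le L\eta,\qquad c_{Q'}\in\mathcal N,\qquad K(P,Q')^{1/2}\le K(P,Q)^{1/2}+L\eta.$$

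**Remark 1** Some condition on the models is necessary in (b). Let $\mathcal G$ consist of the CF of one nonsingular normal law $P_0$, and let $\mathcal F$ contain all CFs. The laws $P_s=(1-s)P_0+s\delta_0$, $0\le s\le1/2$, form an admissible set $\mathcal P$, and $\kappa(P_s)=\infty$ for $s>0$. Yet a rule of level $\alpha$ selects $\mathcal F$ under $P_s$ with probability at most $\alpha+ns$.

Without any assumption, $J_n$ is still almost contained in every valid interval. Let $\varpi$ be the supremum of $|\mu(m)-\mu(m')|$ over all $m,m'$ that lie within $3\sqrt r$ of $c$ and within $3\ell^{-1/8}\sqrt r$ of each other. Thus $\varpi\le12\ell^{-1/8}\sqrt r$.

**Theorem 3** *Let the models be arbitrary. Let $I_n$ be any interval, based on $n$ observations, that contains $\mu(c)$ with probability at least $1-\alpha$ for every population. Then, for every $P$, with probability at least $1-77\ell^{-1/8}$, every point of $J_n$ lies within $\varpi$ of $I_n$.*

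**Remark 2** The region $R_n(\ell)$ does not depend on the models. Hence Theorem 2(a) holds simultaneously for all pairs of models, and any number of them can be compared without adjusting $\alpha$.

### 3.2 Separate models

If $\mathcal F$ and $\mathcal G$ are compact and disjoint, they are at a positive distance $d_0$. Assumption 1 then holds with $E_g=\{0\}$ and $A=1/d_0$, and it also holds with the models exchanged. No smoothness is needed, and the models may be infinite dimensional.

### 3.3 Overlapping models

Call $\mathcal F=\{f_\theta:\theta\in\Theta\}$ *regular* if $\Theta\subset\mathbb R^k$ is compact and the map $\theta\mapsto f_\theta$ has the following properties: it is one-to-one on $\Theta$, it extends to a $C^2$ map from a neighborhood of $\Theta$ into $H$, and its derivative has rank $k$ on $\Theta$. The shape of $\Theta$ is unrestricted.

**Lemma 2** *Let $\mathcal F$ be regular and let $\mathcal G=\{g_\gamma:\gamma\in\Gamma\}$, where $\Gamma$ is a compact subset of a Euclidean space. Suppose that both parametrizations are real analytic maps into $H$ on neighborhoods of $\Theta$ and $\Gamma$. Then Assumption 1 holds.*

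The models may cross, or be tangent to any order. If both are regular and analytic, Theorem 2 applies to the selection of either one. No preliminary test for the equality of the two fits is used.

### 3.4 Nested models

If $\mathcal G\subset\mathcal F$, then $\mu\le0$ and only $\mathcal F$ can be selected. Analyticity is then unnecessary.

**Lemma 3** *If $\mathcal F$ is regular and $\mathcal G$ is any nonempty compact subset of $\mathcal F$, then Assumption 1 holds.*

## 4 Comparison with the classical limit laws

This section uses conditions at a given population $P$, of the kind imposed by JBA. It needs neither Assumption 1 nor full support.

**Assumption 2** There is $f_*\in\mathcal F$ such that $f_j\to f_*$ whenever $f_j\in\mathcal F$ and $\|c-f_j\|\to D(c,\mathcal F)$. The same holds for $\mathcal G$, with limit $g_*$.

**Assumption 3** Assumption 2 holds, both models are regular, and $f_*$ and $g_*$ have interior parameters $\theta_*$ and $\gamma_*$. The Hessians $D_{2F}$ and $D_{2G}$ of $\frac12\|c-f_\theta\|^2$ and $\frac12\|c-g_\gamma\|^2$ at these points are nonsingular.

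Under Assumption 2, let $\sigma^2=4\operatorname{var}h_{g_*-f_*}(X_1)$. Under Assumption 3, let $b(u)$ be the vector of inner products of $u\in H$ with the partial derivatives of $f_\theta$ at $\theta_*$ and of $g_\gamma$ at $\gamma_*$. Put $\Omega=\operatorname{diag}(-D_{2F}^{-1},D_{2G}^{-1})$, and let $\lambda_j$ be the eigenvalues of $\Omega\operatorname{var}b(\varphi(X_1))$. These are the variance and the weights in Theorem 4 of JBA. Write $\lambda_-=\min(0,\min_j\lambda_j)$ and $\lambda_+=\max(0,\max_j\lambda_j)$.

**Corollary 1** *Fix $P$, and let $\ell\to\infty$ and $r\to0$.*

(a) *Under Assumption 2, the endpoints of $\{J_n-\mu(c)\}/\sqrt{2r}$ converge in probability to $-\sigma$ and $\sigma$, and $\varpi=o(\sqrt r)$.*

(b) *Under Assumption 3, if $f_*=g_*$, the endpoints of $J_n/(2r)$ converge in probability to $\lambda_-$ and $\lambda_+$, and $\varpi=o(r)$.*

Thus one interval adapts to both cases distinguished by JBA. By Theorem 3, no valid interval improves either limiting endpoint.

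At a fixed level, rule (4) is conservative. This can be corrected with the device of Berger and Boos (1994). Let $0<\beta<\alpha\le1/e$, and let $F_{n,Q}$ be the distribution function of $T$ when the population is $Q$. The refined one-sided rule selects $\mathcal F$ if
$$\sup\{F_{n,Q}(T):c_Q\in\mathcal N\cap R_n(\log(1/\beta))\}\le\alpha-\beta,\tag{5}$$
where the supremum of the empty set is zero. Probabilities concerning (5) are understood as outer probabilities.

**Theorem 4** (a) *For arbitrary models, rule (5) has level $\alpha$. It selects $\mathcal F$ whenever rule (4) at level $\beta$ does.*

(b) *Fix $\alpha$ and $\beta$, let $\mu(c)=0$, and consider either of the following cases.*

(b.1) *Assumption 2 holds, $a_n=\sqrt n$ and $Y\sim N(0,\sigma^2)$.*

(b.2) *Assumption 3 holds, $\mathcal G\subset\mathcal F$, $a_n=n$ and $Y=\sum_j\lambda_j\chi^2_{1j}$, where the $\chi^2_{1j}$ are independent Chi-square variables with one degree of freedom.*

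*Let $q$ be the $(\alpha-\beta)$-quantile of $Y$ and let $\varepsilon>0$. Under any sequence of populations converging weakly to $P$, the probability that $a_nT<q-\varepsilon$ and (5) fails tends to zero.*

Take $\beta$ to be a small fixed fraction of $\alpha$. By (a), the refined rule keeps the optimal sample size under the conditions of Theorem 2. By (b), in these two cases it asymptotically rejects whenever the one-sided test of JBA at level $\alpha-\beta$ does.

## 5 Sequential selection

Since $\kappa(P)$ is unknown, it is useful to let the data determine the sample size. We divide the error probability among geometric blocks, as in Darling and Robbins (1967). Put
$$\ell_n=\log(1/\alpha)+2\log(\lceil\log_2n\rceil+2).$$
Apply (4) with $R_n(\ell_n)$ for $n=1,2,\ldots$, and stop at the first time $\tau_\alpha$ at which a model is selected.

**Corollary 2** *This procedure has level $\alpha$ for arbitrary models. Suppose that Assumption 1 holds, and let $\mathcal P$ and $r_0$ be as in Theorem 2. As $\alpha\to0$, the following hold uniformly over $P\in\mathcal P$ with $\alpha\le\kappa(P)\le r_0$.*

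(a) *$\mathcal F$ is selected with probability tending to one, and $\tau_\alpha\kappa(P)/\log(1/\alpha)\to1$ in probability.*

(b) *For $0<\varepsilon<1$, any sequential procedure of level $\alpha$ selects $\mathcal F$ by time $(1-\varepsilon)\log(1/\alpha)/\kappa(P)$ with probability tending to zero.*

## 6 Some examples

In this section $d=1$ and $w$ is the standard normal density.

### 6.1 Example 1

The normal, Laplace and symmetric stable families with a location parameter have CFs
$$e^{\mathrm i\theta_1t-\theta_2t^2/2},\qquad\frac{e^{\mathrm i\theta_1t}}{1+\theta_2t^2},\qquad e^{\mathrm i\theta_1t-\theta_2|t|^{\theta_3}},$$
where $\theta_2>0$ and $0<\theta_3<2$. Near each real parameter value, these expressions are holomorphic in $\theta$ and dominated by a function in $L^2(w)$. They are therefore analytic as maps into $H$. They are also one-to-one, with linearly independent partial derivatives.

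By Lemma 2, Theorem 2 applies to any two models obtained by restricting these families to compact parameter sets. This includes normal against Cauchy, Cauchy within the stable laws, and the overlapping models $N(\theta_1,1)$ and $N(0,\theta_2)$.

### 6.2 Example 2

Let $\mathcal F$ consist of the normal laws with mean in $[-1,1]$ and variance in $[1/2,2]$. Let $\mathcal G=\{g\}$, where $g(t)=e^{-t^2/2}$. The tangent space of $\mathcal F$ at $g$ is spanned by the orthogonal functions $\mathrm itg(t)$ and $t^2g(t)$, each of squared norm $3^{-3/2}$. The corresponding functions $h_a$ are
$$2^{-3/2}xe^{-x^2/4}\qquad\text{and}\qquad2^{-5/2}(2-x^2)e^{-x^2/4}.$$
They are uncorrelated under $N(0,1)$. Dividing their variances by $3^{-3/2}$ shows that the weights of the null limit of $nT$ are $-\nu_1$ and $-\nu_2$, with
$$\nu_1=\tfrac18(3/2)^{3/2}=0.2296\ldots,\qquad\nu_2=\tfrac{11}{64}(3/2)^{3/2}-3^{-3/2}=0.1233\ldots.$$

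Take $P=N(0,1+s)$. Let $s\downarrow0$ and $\alpha\to0$, with $n\sim2\nu\ell/|\mu(c)|$ for a constant $\nu>0$. Since $\|c_n-c\|=o_P(|\mu(c)|^{1/2})$, we have $nT=-2\nu\ell\{1+o_P(1)\}$. The critical value of JBA, with the weights known or consistently estimated, is $-2\nu_1\ell\{1+o_P(1)\}$. Their power therefore tends to zero if $\nu<\nu_1$.

Now let $a$ be the unit vector proportional to $t^2g(t)$. Every $c_Q\in\mathcal N$ has $g$ as a nearest point in $\mathcal F$, so $\langle a,c_Q-g\rangle=0$. Moreover, $|\langle a,c-g\rangle|\sim|\mu(c)|^{1/2}$ and $\operatorname{var}h_a(X_1)\to\nu_2$. Inequality (14) below gives $\kappa(P)\ge\{1-o(1)\}|\mu(c)|/(2\nu_2)$. By Theorem 2, the power of (4) tends to one if $\nu>\nu_2$. The ratio of the two constants is $\nu_1/\nu_2=1.862\ldots$.

## 7 Conclusions

Selection between models by the distance (1) can be carried out with a guaranteed level and no regularity conditions. Under the conditions of Theorem 2, the sample size that is necessary and sufficient at small levels is $\log(1/\alpha)/\kappa(P)$ to first order. The same rule attains it in the separate, overlapping and nested cases.

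We do not claim optimality at a fixed level. The numerical constants have not been optimized, and the remainders decrease slowly with $\alpha$. Computing (4) or (5) requires a global optimization, for which efficient algorithms remain to be found.

## 8 Proofs

We use the convexity of $K(P,\cdot)$ and three standard facts. The first is Pinsker's inequality, which gives
$$|Pv-Qv|\le\sup|v|\sqrt{2K(P,Q)},\qquad\|c_P-c_Q\|\le\sqrt{2K(P,Q)}.\tag{6}$$
The second is that $Q\ge zP$ implies $K(P,Q)\le-P\log z$. In particular, $Q\ge n^{-1}\sum_jz_j\delta_{X_j}$ implies $nK(\hat P_n,Q)\le-\sum_j\log z_j$, with ties handled by Jensen's inequality. The third is that
$$P\log y\le K(P,Q)+\log Qy\tag{7}$$
whenever $\log y$ is bounded.

If $K(P,Q)\le(1+s)r$, then $Q'=(Q+sP)/(1+s)$ satisfies $K(P,Q')\le r$ and $c_Q-c_{Q'}=s(c_{Q'}-c_P)$. Hence
$$K(P,Q)\le(1+s)r\quad\Longrightarrow\quad D(c_Q,B_P(r))\le s\sqrt{2r}.\tag{8}$$

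**Proof of Theorem 1** (a) Following Csiszár (1984) and Marton (1986), we condition on the event of failure and apply the chain rule for the divergence.

By (2), $D(c,B_{\hat P_n}(r))$ is an infimum of continuous functions of the sample, so it is measurable. Let $\mathcal A$ be the event that $c\notin R_n(\ell)$ for some $n\in[N/2,N]$, and let $\tau$ be the first such $n$. Suppose that $P^N(\mathcal A)>e^{-\ell}$. Write $E_{\mathcal A}$ for expectation under $P^N(\cdot\mid\mathcal A)$. Under this law, $X_j$ has a conditional density $L_j$ with respect to $P$, given its predecessors. The chain rule gives
$$\sum_{j=1}^NE_{\mathcal A}P(L_j\log L_j)=-\log P^N(\mathcal A)<\ell.\tag{9}$$

Put $M=3/\zeta$ and $\omega_j=\min(1/L_j,M)$, and define the nonnegative measures
$$Q_j=\omega_j(X_j)\delta_{X_j}+(1-\omega_jL_j)P.$$
Given the past, $Q_j$ has conditional mean $P$. Thus its total mass $m_j$ has conditional mean one, and the vectors $Q_j(\varphi-c)$ are martingale differences. Their conditional second moments are at most $P(\omega_j^2L_j\|\varphi-c\|^2)\le M$. Consequently,
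$$S=\sum_{j\le\tau}Q_j(\varphi-c)\quad\text{satisfies}\quad E_{\mathcal A}\|S\|^2\le MN.$$

Next let
$$V=\sum_{j\le\tau}\{m_j-1-\log\omega_j(X_j)\}.$$
Each term is nonnegative, because $m_j\ge\omega_j(X_j)$. Its conditional mean is
$$P(L_j\log L_j)+P[L_j\log^+\{1/(ML_j)\}].$$
For $0\le u\le1/M$ we have $u\log\{1/(Mu)\}\le\zeta/(3e)$. Since $1/M\le1/3$, we also have $u\log u-u+1\ge0.3$ on this range. Thus, for all $u\ge0$,
$$u\log^+\{1/(Mu)\}\le\tfrac\zeta2(u\log u-u+1).$$
As $PL_j=1$, (9) yields $E_{\mathcal A}V\le(1+\zeta/2)\ell$.

It follows that $V+\zeta\ell\|S\|^2/(MN)$ has mean at most $(1+3\zeta/2)\ell$. Hence there is a sample in $\mathcal A$ for which, with $n=\tau$,
$$V\le(1+3\zeta/2)\ell,\qquad\|S\|^2\le\frac{5MN}{2\zeta}\le\frac{15n}{\zeta^2}.$$
For this sample let $\bar m=n^{-1}\sum_{j\le n}m_j$ and
$$Q=\frac{e^{1-\bar m}}n\sum_{j\le n}Q_j+(1-\bar me^{1-\bar m})P.$$
This is a probability measure, since $\bar me^{1-\bar m}\le1$. It satisfies
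$$nK(\hat P_n,Q)\le n(\bar m-1)-\sum_{j\le n}\log\omega_j(X_j)=V,\qquad\|c_Q-c\|\le e\|S\|/n.$$
By (8),
$$D(c,B_{\hat P_n}(r))\le(e\sqrt{15}+3/\sqrt2)\Delta<13\Delta,$$
which contradicts the definition of $\tau$.

(b) For bounded $h$ let $U(P,h)=\sup\{Qh:K(P,Q)\le r\}$, and write $G_P(y)=\exp(P\log y)$. We need the dual formula
$$U(P,h)=\inf_{s>\sup h}\{s-e^{-r}G_P(s-h)\};\tag{10}$$
compare Honda and Takemura (2010) and Van Parys et al. (2021).

The inequality $\le$ in (10) follows from (7). For the converse, put $z_s=e^{-r}G_P(s-h)/(s-h)$. Then $-P\log z_s=r$, and $Pz_s$ is continuous in $s$ and tends to $e^{-r}$ as $s\to\infty$. If $Pz_s\le1$, the law $Q=z_sP+(1-Pz_s)\delta_x$ satisfies $K(P,Q)\le r$ and
$$Qh=s-e^{-r}G_P(s-h)-(1-Pz_s)\{s-h(x)\}.$$
If $Pz_s=1$ for some $s$, the last term vanishes. Otherwise $Pz_s<1$ for all $s>\sup h$, and the last term tends to zero as $s\downarrow\sup h$ and $h(x)\to\sup h$. This proves (10).

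Let
$$Z=\sup\,(s+1)\,|(\hat P_n-P)\log(s-h_a)|,$$
where the supremum is over $\|a\|\le1$ and $s\ge\sup h_a+\zeta$. For such pairs, $0<s-h_a\le s+1$, and so $|G_P(s-h_a)-G_{\hat P_n}(s-h_a)|\le Z$. For any law $P$ we also have $G_P(y+\zeta)\ge G_P(y)+\zeta$, because the derivative of $u\mapsto G_P(y+u)$ is at least one by Jensen's inequality. Replacing $s$ by $s+\zeta$ in (10), for each of the two laws in turn, gives
$$|U(\hat P_n,h_a)-U(P,h_a)|\le\zeta(1-e^{-r})+Z\le\Delta+Z.$$
The left side is a difference of support functions. Therefore $D_H(R_n(\ell),B_P(r))\le14\Delta+Z$.

It remains to bound $EZ$. In the range $s\le2$ we have $|s|\le2$, and the function $y\mapsto\log\{\max(y,\zeta)/\zeta\}$ is $(1/\zeta)$-Lipschitz and vanishes at zero. Symmetrization and contraction (Ledoux and Talagrand 1991, Lemma 6.3 and Theorem 4.12) each cost a factor two. With independent random signs $\epsilon_j$, the contribution of this range is thus at most
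$$3\cdot\frac4\zeta\,E\left\{2\Big|\frac1n\sum_j\epsilon_j\Big|+\Big\|\frac1n\sum_j\epsilon_j\varphi(X_j)\Big\|\right\}\le36\Delta.$$
In the range $s>2$, expand $\log(1-h_a/s)$ in powers of $h_a$. We have
$$|(\hat P_n-P)h_a^k|\le\|(\hat P_n-P)\varphi^{\otimes k}\|,$$
and the right side has mean at most $n^{-1/2}$. This range contributes at most $n^{-1/2}\sum_{k\ge1}3/(k2^k)\le3\Delta$. Hence $EZ\le39\Delta$, as required. □

**Proof of Lemma 1** Call $Q$ admissible if $K(P,Q)\le r_0$ for some $P\in\mathcal P$.

*Step 1: approximate displacements.* We claim that, for each compact $\mathcal C'\subset H$ and each $\epsilon>0$, there is $L'$ with the following property. For every admissible $Q$, $u\in\mathcal C'$ and $\iota\in\{0,1\}$, some function $v$ satisfies
$$\sup|v|\le L',\qquad Qv=\iota,\qquad\|Q(v\varphi)-u\|\le\epsilon.\tag{11}$$

If $O$ is a nonempty open set, then $P\mapsto P(O)$ is lower semicontinuous and positive on $\mathcal P$, so it is bounded away from zero there. Since $K(P,Q)\ge P(O)\log\{1/Q(O)\}-\log2$, the masses $Q(O)$ are bounded away from zero over admissible $Q$.

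The finite sums $\sum_i\xi_i\varphi(x_i)$ with $\sum_i\xi_i=0$ are dense in $H$. Indeed, if $a$ is orthogonal to all of them, then $h_a$, the Fourier transform of $aw$, is constant. It vanishes by the Riemann–Lebesgue lemma, so $a=0$. (This argument also underlies Theorem 5 of JBA.) Adding $\varphi(0)$ shows that the sums with $\sum_i\xi_i=1$ are dense too.

For each $\iota$, choose finitely many sums with $\sum_i\xi_i=\iota$ that approximate every point of $\mathcal C'$ within $\epsilon/2$. For each sum, choose open balls $O_i\ni x_i$ with $\sum_i|\xi_i|\sup_{O_i}\|\varphi-\varphi(x_i)\|\le\epsilon/2$. The functions $v=\sum_i\xi_i1_{O_i}/Q(O_i)$ prove the claim.

*Step 2: exact displacements in $E_g$.* The space $E_g$ is finite dimensional, since its unit sphere is relatively compact. Let $\pi_g$ be the orthogonal projection onto it, and let $L_0$ be the constant of Step 1 for $\mathcal C$ and $\epsilon=1/2$. For $u\in E_g$, scaling (11) gives $v$ with
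$$Qv=0,\qquad\sup|v|\le L_0\|u\|,\qquad\|\pi_gQ(v\varphi)-u\|\le\|u\|/2.$$
Apply this repeatedly to the residual and sum the resulting functions. We obtain $v$ with
$$Qv=0,\qquad\sup|v|\le2L_0\|u\|,\qquad\pi_gQ(v\varphi)=u.\tag{12}$$

*Step 3: moving towards $\mathcal G$.* Put $\epsilon_0=1/\{4A(1+2L_0)\}$, let $L_1$ be the constant of Step 1 for $\mathcal G$ and $\epsilon_0$, and set
$$L=(L_1+1)/\epsilon_0+4L_0,\qquad s=\eta/\epsilon_0.$$
Then $s\le1/2$. Let $g$ be a nearest point of $\mathcal G$ to $m$. Choose $v_1$ as in (11), with $u=g$, $\iota=1$ and $\epsilon=\epsilon_0$. The vector
$$u_1=(1-s)(c_Q-m)+s\{Q(v_1\varphi)-g\}$$
has norm at most $2\eta$. Choose $v_2$ as in (12) with $u=-\pi_gu_1$, and put $v=s(v_1-1)+v_2$. Then $Qv=0$ and $\sup|v|\le L\eta\le1/2$, so $Q'=(1+v)Q$ is a law. Its CF is
$$c_{Q'}=(1-s)m+sg+u_2,\qquad u_2=u_1+Q(v_2\varphi).$$
By construction, $u_2\perp E_g$ and $\|u_2\|\le2\eta(1+2L_0)=s/(2A)$.

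Fix $f\in\mathcal F$. The function $y\mapsto\|y-f\|^2-\|y-g\|^2$ is affine, with gradient $2(g-f)$. It is nonnegative at $m$, because $m\in\mathcal N$, and it equals $\|f-g\|^2$ at $g$. By Assumption 1,
$$\|c_{Q'}-f\|^2-\|c_{Q'}-g\|^2\ge s\|f-g\|^2-2\|u_2\|\,D(f-g,E_g)\ge0.$$
This holds for every $f$, so $c_{Q'}\in\mathcal N$.

Finally, $-\log(1+v)\le-v+v^2$ for $|v|\le1/2$. Using (6) and $Qv=0$,
$$K(P,Q')\le K(P,Q)+L\eta\sqrt{2K(P,Q)}+L^2\eta^2\le\{K(P,Q)^{1/2}+L\eta\}^2.\qquad\square$$

The lower bounds rest on a quantitative form of the change of measure argument in Stein's lemma.

**Lemma 4** *Let $\ell\ge1$, $Q\ge(\zeta/2)P$ and $K(P,Q)\le(1-\zeta)r$. Consider an event determined by $n$ observations and an independent randomization. If its probability under $Q$ is at most $e^{-\ell}$, then its probability under $P$ is at most $12\zeta$.*

**Proof** Let $z\ge\zeta/2$ be the density of the part of $Q$ that is absolutely continuous with respect to $P$. For $u\ge0$ we have $e^u-1-u\ge u^2/2$ and $e^{-u}-1+u\ge u^2/(2+u)$. Since $Pz\le1$, these give
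$$P(\log z)^2\le\{2+\log(2/\zeta)\}P(z-1-\log z)\le\{2+\log(2/\zeta)\}r.$$
By Chebyshev's inequality, $-\sum_j\log z(X_j)$ exceeds $(1-\zeta/2)\ell$ with probability at most $(11+\log\ell)\ell^{-1/2}$ under $P$. The part of the given event on which this does not happen has probability at most $e^{(1-\zeta/2)\ell}e^{-\ell}\le\ell^{-1/2}$. The result follows because $12+\log\ell\le12\ell^{1/4}$. □

**Proof of Theorem 2** (a) This follows from Theorem 1(a) with $N=n$.

(b) Put $\eta_0=L^{-1}\min(1/2,\varepsilon\sqrt r/3)$. Suppose that $D_H(R_n(\ell),B_P(r))<\eta_0$ and that $\mathcal F$ is not selected. Then there are $m\in\mathcal N$ and $Q$ with $K(P,Q)\le r$ and $\|c_Q-m\|<\eta_0$. Lemma 1 gives
$$\kappa(P)\le(1+\varepsilon/3)^2r<(1+\varepsilon)r,$$
contrary to the hypothesis. By Theorem 1(b) and Markov's inequality, the probability of not selecting $\mathcal F$ is therefore at most
$$53\Delta/\eta_0\le53L\zeta\max(2\sqrt{r_0},3/\varepsilon).$$

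(c) Take $C\ge\max\{12,\ 2L\sqrt{2r_0},\ 4(1+\sqrt2L)\}$. We may assume that $\zeta\le\varepsilon/C$, since otherwise there is nothing to prove.

Choose $Q_0$ with $c_{Q_0}\in\mathcal N$ and $K(P,Q_0)\le(1-\varepsilon/2)r$, and put $Q=(1-\zeta)Q_0+\zeta P$. Then $K(P,Q)\le(1-\varepsilon/2)r$ and $\|c_Q-c_{Q_0}\|\le\zeta\sqrt{2r}\le1/(2L)$. Lemma 1 provides $Q'\ge Q/2\ge(\zeta/2)P$ with $c_{Q'}\in\mathcal N$ and
$$K(P,Q')^{1/2}\le(1-\varepsilon/4+\sqrt2L\zeta)\sqrt r\le(1-\zeta)\sqrt r.$$
Under $Q'$, a rule of level $\alpha$ selects $\mathcal F$ with probability at most $e^{-\ell}$. Lemma 4 completes the proof. □

**Proof of Theorem 3** Let $B^\circ=(1-\zeta)B_P(r)+\zeta c$. Each of its points is the CF of a law satisfying the hypotheses of Lemma 4. Thus each point of the interval $\mu(B^\circ)$ belongs to $I_n$ with probability at least $1-12\zeta$. Applying this to the endpoints of an increasing sequence of compact subintervals shows that $\mu(B^\circ)\subset I_n$ with probability at least $1-24\zeta$.

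By Theorem 1(b), $D_H(R_n(\ell),B_P(r))<\ell^{-1/8}\sqrt r$ with probability at least $1-53\ell^{-1/8}$. On this event, (6) shows that each point of $R_n(\ell)$ lies within $3\ell^{-1/8}\sqrt r$ of a point of $B^\circ$, and that both points lie within $3\sqrt r$ of $c$. The result follows from the definition of $\varpi$. □

**Proof of Lemmas 2 and 3** Let $\mathcal T_\theta$ be the span of the partial derivatives of $f_\theta$. By the rank condition, the unit vectors of all the spaces $\mathcal T_\theta$, $\theta\in\Theta$, form a compact set.

The ratio $\|f_{\theta'}-f_\theta\|/|\theta'-\theta|$ is bounded away from zero for distinct points of $\Theta$. Otherwise, a convergent subsequence of pairs would contradict either injectivity or the rank condition. Taylor's formula and compactness then give a constant $A_0$ such that
$$D(f-f_\theta,\mathcal T_\theta)\le A_0\|f-f_\theta\|^2,\qquad f\in\mathcal F,\ \theta\in\Theta.\tag{13}$$
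Inequalities of this kind are familiar from the theory of sets of positive reach (Federer 1959). If $g=f_\theta$, take $E_g=\mathcal T_\theta$. This proves Lemma 3.

For Lemma 2, let $\rho(\theta,\gamma)$ be the component of $f_\theta-g_\gamma$ orthogonal to $\mathcal T_\theta$. It is analytic near $\Theta\times\Gamma$, since the Gram matrix of the partial derivatives is invertible there. Given $g=g_\gamma$, let $f_\theta$ be a nearest point of $\mathcal F$ to $g$, and take
$$E_g=\mathcal T_\theta\oplus\operatorname{span}\rho(\theta,\gamma).$$
Then $f_\theta-g\in E_g$, and $\|f-f_\theta\|\le2\|f-g\|$ for all $f\in\mathcal F$. Hence (13) gives the required inequality with $A=4A_0$.

It remains to show that the vectors $\rho/\|\rho\|$, taken over the points of $\Theta\times\Gamma$ where $\rho\ne0$, form a relatively compact set. We use resolution of singularities, as Watanabe (2009) does for likelihood ratios. The statement needed is the following (Bierstone and Milman 1988, Theorem 4.4 and Corollary 4.9). For a nonzero real analytic function on a connected analytic manifold, there is a proper surjective analytic map $\psi$ from another analytic manifold such that the composition is, in suitable coordinates around each point, a monomial times a nonvanishing analytic function.

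Apply this to $\|\rho\|^2$ on each of the finitely many components of its domain that meet $\Theta\times\Gamma$, omitting those on which it vanishes identically. Since the function is nonnegative, we have locally
$$\|\rho(\psi(y))\|^2=y^{2k}u(y),$$
with a multi-index $k$ and $u>0$. It follows that the derivatives of $\rho\circ\psi$ in $y_i$ of order less than $k_i$ vanish on $\{y_i=0\}$. Its power series is therefore divisible by $y^k$. Thus $\rho(\psi(y))=y^k\rho_0(y)$, where $\rho_0$ is continuous and $\|\rho_0\|^2=u>0$.

On a compact coordinate neighborhood, the normalized vectors belong to the compact set of values of $\pm\rho_0/\|\rho_0\|$. Since $\psi$ is proper, finitely many such neighborhoods cover the preimage of $\Theta\times\Gamma$. □

**Proof of Corollary 1** For a unit vector $a$, let $s_a^2=\operatorname{var}h_a(X_1)$. We first show that, for every $r>0$,
$$s_a\sqrt{2r}-4r\le\sup_{m\in B_P(r)}\langle a,m-c\rangle\le s_a\sqrt{2r}+2r.\tag{14}$$
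Put $h=h_a-Ph_a$, so that $|h|\le2$. For $0<u<1/2$, the logarithmic series gives
$$-P\log(1\pm uh)\le\frac{u^2s_a^2}{2(1-2u)}.$$
By (7) with $y=1-uh$, $K(P,Q)\le r$ implies $Qh\le r/u+us_a^2/\{2(1-2u)\}$. If $s_a>0$, the choice $u=\sqrt{2r}/(s_a+2\sqrt{2r})$ yields the upper bound. With the same $u$, the law $Q=(1+uh)P$ has $K(P,Q)\le r$ and $Qh=us_a^2\ge s_a\sqrt{2r}-4r$. If $s_a=0$, let $u\uparrow1/2$ for the upper bound and take $Q=P$ for the lower one.

Let $\mathcal E$ be the image of the unit ball under the square root of the covariance operator of $\varphi(X_1)$. Its support function at $a$ is $s_a$. By (14) and Theorem 1(b),
$$D_H\big(\{R_n(\ell)-c\}/\sqrt{2r},\ \mathcal E\big)\to0\quad\text{in probability}.\tag{15}$$

(a) Let $\epsilon>0$. By Assumption 2, on some neighborhood of $c$ the extrema in (3) can be restricted to $\|f-f_*\|\le\epsilon$ and $\|g-g_*\|\le\epsilon$. There, $\mu(m)-2\langle m,g_*-f_*\rangle$ is $4\epsilon$-Lipschitz. Consequently,
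$$\mu(m)-\mu(m')=2\langle m-m',g_*-f_*\rangle+o(\|m-m'\|)\quad\text{as }m,m'\to c.\tag{16}$$
The linear term maps $\mathcal E$ onto $[-\sigma,\sigma]$. Both assertions follow from (15) and (16).

(b) For $m$ near $c$, all minimizing parameters are near $\theta_*$ and $\gamma_*$. By the implicit function theorem, applied to the first order conditions, they are unique and are $C^1$ functions $\theta(m)$ and $\gamma(m)$. Their joint derivative at $c$ is $u\mapsto\operatorname{diag}(D_{2F}^{-1},D_{2G}^{-1})b(u)$. Since $\nabla\mu(m)=2(g_{\gamma(m)}-f_{\theta(m)})$, the function $\mu$ is $C^2$ near $c$, and
$$\mu(m+u)=\mu(m)+\langle\nabla\mu(m),u\rangle+b(u)'\Omega b(u)+o(\|u\|^2)\tag{17}$$
as $m\to c$ and $u\to0$. If $f_*=g_*$, then $\mu(c)=0$ and $\nabla\mu(c)=0$.

Let $\Sigma=\operatorname{var}b(\varphi(X_1))$. The set $b(\mathcal E)$ is the image of the Euclidean unit ball under $\Sigma^{1/2}$, and $\Sigma^{1/2}\Omega\Sigma^{1/2}$ has eigenvalues $\lambda_j$. The quadratic form therefore maps $\mathcal E$ onto $[\lambda_-,\lambda_+]$. Now use (15) and (17). □

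**Proof of Theorem 4** (a) If $c\in\mathcal N$ and (5) holds, then either $c\notin R_n(\log(1/\beta))$ or $F_{n,P}(T)\le\alpha-\beta$. These events have probabilities at most $\beta$ and $\alpha-\beta$. If rule (4) at level $\beta$ selects $\mathcal F$, the set in (5) is empty.

(b) By Theorem 1(b) and (6), with probability tending to one the region lies in a ball around $c$ whose nonrandom radius tends to zero. Also, $\Pr(Y\le q-\varepsilon)<\alpha-\beta$. It therefore suffices to show that
$$\limsup_nQ_n^n(a_nT\le q-\varepsilon)\le\Pr(Y\le q-\varepsilon)\tag{18}$$
whenever $c_{Q_n}\in\mathcal N$ and $c_{Q_n}\to c$.

The functions $h_a$ are dense in $C_0(\mathbb R^d)$, by the Hahn–Banach theorem and the uniqueness of Fourier transforms of measures. Hence $Q_n\to P$ weakly. Under $Q_n$, the vector $U_n=\sqrt n(c_n-c_{Q_n})$ satisfies $E\|U_n\|^2\le1$. By Lindeberg's theorem, its finite dimensional projections are asymptotically normal, with the covariances that they have under $P$.

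In case (b.1), (16) and $\mu(c_{Q_n})\ge0$ give
$$\sqrt nT\ge2\langle U_n,g_*-f_*\rangle+o_P(1).$$
In case (b.2), $\mu\le0$ everywhere, so both $\mu$ and $\nabla\mu$ vanish at $c_{Q_n}$ for large $n$. Then (17) gives
$$nT=b(U_n)'\Omega b(U_n)+o_P(1).$$
In both cases the right side converges in law to $Y$, which proves (18). □

**Proof of Corollary 2** Apply Theorem 1(a) to each block $2^{k-1}<n\le2^k$, $k\ge0$. The total error probability is at most $\alpha\sum_{k\ge0}(k+2)^{-2}<\alpha$.

A sequential procedure truncated at $n=\lfloor(1-\varepsilon)\ell/\kappa(P)\rfloor$ is a rule of level $\alpha$ for that sample size. Part (b) thus follows from Theorem 2(c), with $r_0$ replaced by $2r_0/(1-\varepsilon)$.

For (a), take $n=\lceil(1+\varepsilon)\ell/\kappa(P)\rceil$. Since $\kappa(P)\ge\alpha$, we have $\ell_n=\ell+O(\log\ell)$ uniformly. For small $\alpha$, therefore, $n\kappa(P)\ge(1+\varepsilon/2)\ell_n$ and $\ell_n\le r_0n$. By Theorem 2(b), $\tau_\alpha\le n$ with probability tending to one. Moreover, $\kappa(P)>0$ implies $\mu(c)<0$, so $\mathcal G$ is selected with probability at most $\alpha$. Together with (b), this proves (a). □
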